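# Short rates implied by a yield in jump-diffusion models: existence and identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric models of the short rate are fitted to a bond yield of positive maturity. We ask whether the fitted process can be that yield exactly, and whether it determines the short rate. We consider jump-diffusions in any dimension, specified under the pricing measure, with bounded regular coefficients, nondegenerate diffusion and jumps of finite variation. We prove that, for every maturity, every function of the state with bounded continuous first and second derivatives is the exact yield of a time-homogeneous short rate. If the function is unbounded, we require exponential moments of the jumps. This gives global solvability of the inverse potential problem with final data, with no sign, smallness or genericity condition. Among continuous short rates at bounded distance from the yield, the solution is unique for short maturities. In one-factor models with known jump characteristics and a regular increasing short rate, two short yields also identify the risk-neutral drift. Uniqueness fails for long maturities: a Brownian yield has a continuum of short rates for every large maturity outside a discrete set.

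## 1 Introduction

We study the link between a jump-diffusion fitted to a bond yield and the short rate which that yield is meant to replace. The state of the economy is a process $X$ in $\mathbb R^d$ which, under the pricing measure, solves

$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t+dJ_t .$$

Here $W$ is a Brownian motion, and $J$ has level-dependent jumps of finite or infinite activity. Given a maturity $\tau$ and a function $y$, we look for a function $r$ such that

$$E_x\Big[\exp\Big(-\int_0^\tau r(X_s)ds\Big)\Big]=e^{-\tau y(x)}\qquad\text{for all }x. \tag{1.1}$$

The leading case is $d=1$ and $y(x)=x$, in which the state is the observed yield.

The question comes from Mancini and Renò (2006, Section 6). They estimate the drift, the diffusion coefficient and the jump intensity by threshold methods, once on a 7-day rate and once on a 3-month rate, and discuss which series is the better proxy for the short rate. Proxies are also used by Aït-Sahalia (1996), Stanton (1997) and Johannes (2004). However large the sample, such estimators describe a yield. To pass exactly to the short rate, one has to solve (1.1).

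Our main result is that **(1.1) has a solution for every maturity**, in every dimension. We assume bounded regular coefficients, a nondegenerate diffusion, jumps of finite variation, and bounded first and second derivatives of $y$. For unbounded $y$ we also assume exponential moments of the jumps. In this class, absence of arbitrage puts no restriction on the risk-neutral dynamics of a single yield.

We then ask when the solution is unique, among continuous $r$ with $r-y$ bounded. For short maturities it is, and consistent estimators of the pricing coefficients give a consistent estimator of $r$. In one-factor models with known jump characteristics and a regular increasing short rate, a second short yield removes the need to know the diffusive risk premium. For long maturities uniqueness fails, already when the yield is a Brownian motion.

In the term structure literature, yields are taken as factors by Duffie and Kan (1996), whose solution is for affine models. Chapman et al. (1999) measure the proxy error in given models, and find that it can matter when the model is nonlinear. Bayraktar et al. (2005) study the consistency of jump-diffusions with a prescribed family of entire forward curves.

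In analysis, (1.1) is the problem of finding a time-independent potential in a parabolic equation from initial and final data. Global results rest on sign and monotonicity conditions: see Rundell (1987), Isakov (1991), Prilepko et al. (2000) and Zhang et al. (2022). Without them, the results we know are local, and hold for generic parameters or for a restricted final time, as in Choulli and Yamamoto (1996) and Jin and Zhou (2021). Isakov (1991) gives a counterexample to uniqueness for the related linear source problem. We know of no earlier solvability theorem for arbitrary regular positive final data and arbitrary final time, even for the heat equation.

The use of the equation at the final time to obtain a fixed point problem is taken from this literature. The new step is a bound on *all* solutions of (1.1). Its proof adapts three classical ideas: rescaling near an extremum (Gidas and Spruck, 1981), weighted $L^2$ estimates (Davies, 1989), and logarithmic convexity in time (Agmon and Nirenberg, 1963). We then deduce non-uniqueness from existence, by an index argument.

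Section 2 gives the assumptions. Existence is in Section 3, short maturities are in Section 4 and long maturities in Section 5. Section 6 lists what remains open. Appendix A contains the proofs.

## 2 Model setup

We fix a filtered space with the usual conditions and a pricing measure $Q$, and write $E_x$ for the expectation under $Q$ when $X_0=x$. The state solves

$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t+dJ_t,\qquad J_t=\sum_{s\le t}\Delta X_s, \tag{2.1}$$

and its jump measure has compensator $\lambda(X_{t-},z)\nu(dz)dt$. With $a=\sigma\sigma^\top$, the generator is

$$L\phi(x)=\tfrac12\operatorname{tr}(a\nabla^2\phi)(x)+\mu\cdot\nabla\phi(x)+\int[\phi(x+z)-\phi(x)]\lambda(x,z)\nu(dz).$$

**Assumption 2.1** *For a constant $K\ge1$:*

1. *$\mu$, $\sigma$, $\nabla\sigma$ and the functions $\lambda(\cdot,z)\ge0$ are bounded by $K$ and $K$-Lipschitz, and $\lambda$ is measurable;*
2. *$a\ge K^{-1}I$;*
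3. *$\int(|z|\wedge1)\nu(dz)\le K$.*

Then (2.1) has a solution which is unique in law; see Graham (1992), with the large jumps added by interlacing. Lévy jumps of finite variation and compound Poisson jumps with level-dependent intensity are both included. We assume neither recurrence nor reversibility.

**Assumption 2.2** *The function $y$ is $C^2$, with $|\nabla y|\le K$ and $|\nabla^2y|\le K$. Moreover $|y(x)-y(x')|\le\omega(|x-x'|)$ for a nondecreasing $\omega$ such that*

$$\int\omega(|z|)e^{k\omega(|z|)}\nu(dz)\le K_k<\infty\qquad\text{for all }k\in\mathbb N .$$

For bounded $y$ the last condition follows from Assumption 2.1. For unbounded $y$ it holds if $\int_{|z|>1}e^{k|z|}\nu(dz)<\infty$ for all $k$, for instance with Gaussian or bounded jump sizes. We call $d$, $K$ and $(K_k)$ *the bounds*.

**Definition 2.3** *A short rate implied by $y$ at maturity $\tau$ is a continuous function $r$ which satisfies (1.1) and for which $r-y$ is bounded. The set of these functions is $\mathcal R_\tau(y)$.*

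Such an $r$ defines bond prices $E_x[\exp(-\int_0^t r(X_s)ds)]$ for all maturities $t$. The discounted prices are $Q$-martingales, and the yield of maturity $\tau$ is $y(X)$ at all times.

We use this notation:

- $\|\phi\|$ is the supremum norm on the space $C_b$ of bounded continuous functions;
- $\|\phi\|_1=\|\phi\|+\|\nabla\phi\|$ is the norm on $C_b^1$;
- $\|P\|_*$ is the norm of an operator $P:C_b^1\to C_b$;
- a dot denotes a derivative in time.

## 3 The implied short rate: existence

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold. For every $\tau>0$, the set $\mathcal R_\tau(y)$ is nonempty, and it is compact for locally uniform convergence. For every $\bar\tau$ there is a constant $C$, depending only on the bounds and on $\bar\tau$, such that*

$$\tau\|r-y\|\le C\qquad\text{for all }\tau\le\bar\tau,\ r\in\mathcal R_\tau(y). \tag{3.1}$$

Taking $y(x)=x_1$ gives the following.

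**Corollary 3.2** *Let Assumption 2.1 hold, with $\int_{|z|>1}e^{k|z|}\nu(dz)<\infty$ for all $k$. For every $\tau$, the first coordinate of $X$ is the exact $\tau$-yield of a time-homogeneous arbitrage-free model with state $X$ and pricing measure $Q$.*

The other coordinates may describe, for example, a stochastic mean or a stochastic volatility.

The difficulty is in (3.1). A yield averages the short rate, so large positive and negative values of $r-y$ might cancel. We show that a large spread $r-y$ must be almost constant near its extremes. A deep minimum then makes the bond too expensive. A high maximum makes bonds of slightly shorter maturity exponentially expensive, and a convexity inequality carries this growth to maturities where it is impossible.

**Remark 3.3** *The constant payoff is not essential. Let $\log u_0$ and $\log u_1$ be bounded, with bounded continuous derivatives up to order two. The operator $\phi\mapsto[L(u_0\phi)-\phi Lu_0]/u_0$ again satisfies Assumption 2.1. Apply Theorem 3.1 to it, with $y=\tau^{-1}\log(u_0/u_1)$. We obtain a bounded potential $V$ for which the solution of $\dot u=Lu-Vu$, $u(0)=u_0$, has $u(\tau)=u_1$.*

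**Remark 3.4** *The theorem does not assert that $r$ is positive or monotone when $y$ is.*

## 4 The implied short rate: short maturities

### 4.1 Identification from one yield

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold. There are $\tau_0>0$ and $C$, depending only on the bounds, such that for $\tau\le\tau_0$ the set $\mathcal R_\tau(y)$ has exactly one element $r$, and $\|r-y\|\le C\tau$.*

The threshold $\tau_0$ does not depend on the size or the smoothness of the competing short rates. Our proof gives no numerical value for it. For reversible models and rates in a known band, a contraction argument of the type used in Prilepko et al. (2000) gives an explicit condition.

**Proposition 4.2** *Let $X$ be any right-continuous Markov process which is reversible for a probability $\Pi$. Let $r_1,r_2$ be measurable, with values in the same interval of length at most $1/\tau$. If they give the same $\tau$-yield, then $r_1=r_2$ $\Pi$-almost everywhere.*

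This covers every stationary scalar diffusion on an interval. For the 3-month yield, the band is 400 percentage points wide.

### 4.2 Identification from two yields

Theorem 4.1 takes the pricing dynamics as given. The diffusion coefficient is the same under the physical measure, but the drift is not. We now suppose that two yields are available, as in Mancini and Renò (2006). In a one-factor model we can take the first as the state and observe the second as a function of it.

**Theorem 4.3** *Let $d=1$ and $\vartheta\in\,]0,1[$. Consider two models $(\mu_j,r_j)$, $j=1,2$, with the same $\sigma,\lambda,\nu$. Suppose that both satisfy Assumption 2.1, that each $r_j$ satisfies the conditions imposed on $y$ in Assumption 2.2, and that $r_j'\ge K^{-1}$.*

*There is $\tau_1>0$, depending only on the bounds and on $\vartheta$, with the following property. If $\tau\le\tau_1$ and the two models have the same yield functions at the maturities $\vartheta\tau$ and $\tau$, then $\mu_1=\mu_2$ and $r_1=r_2$.*

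Thus the two yields determine the whole term structure, without information on the physical drift. The jump characteristics under $Q$ must still be specified, for example by assuming that jump risk is not priced.

### 4.3 Estimating the short rate

Let $d=1$, $y(x)=x$ and $\lambda(x,z)=\lambda(x)$. Let $\nu$ be a known probability with all exponential moments. Denote by $\Theta$ the set of triples $\gamma=(\mu,\sigma,\lambda)$, with $\sigma>0$, which satisfy Assumption 2.1 for a given $K$. Set

$$D(\gamma,\gamma')=\int\big(|\gamma(x)-\gamma'(x)|\wedge1\big)e^{-|x|}dx .$$

**Corollary 4.4** *Let $\tau\le\tau_0$, and let the true pricing coefficients be $\gamma\in\Theta$, with implied short rate $r$. Let $\hat\gamma_n(x)$ be jointly measurable estimators with $\hat\gamma_n(x)\to_P\gamma(x)$ for every $x$. Choose measurably $\tilde\gamma_n\in\Theta$ which minimizes $D(\hat\gamma_n,\cdot)$ up to $1/n$, and let $\hat r_n$ be the short rate implied under $\tilde\gamma_n$. Then $\hat r_n\to r$ locally uniformly, in probability.*

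Only pointwise consistency is needed. This is the form in which Mancini and Renò (2006) state their results, and it passes to the pricing coefficients once the risk premia are specified. The corollary then removes the proxy error at a fixed maturity.

## 5 The implied short rate: long maturities

Let $X_t=x+\sigma W_t$, with $\sigma>0$ constant, and let $y(x)=x$. A Gaussian computation shows that

$$r(x)=x+\sigma^2\tau^2/6 \tag{5.1}$$

is an implied short rate. By Theorem 4.1 and scaling, it is the only one when $\sigma^2\tau^3$ is small.

**Theorem 5.1** *There are a constant $G$ and a discrete set $\mathcal D\subset[G,\infty[$ with the following property. If $\sigma^2\tau^3\ge G$ and $\sigma^2\tau^3\notin\mathcal D$, then $\mathcal R_\tau(y)$ contains a continuum of distinct short rates.*

All these models have the same state, the same pricing measure, and the same $\tau$-yield on every path. They disagree on bonds of short maturity. An infinitely long continuous record of the yield, together with full knowledge of the risk premium, cannot separate them.

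The proof considers yield functions which are flat at one end of the line and linear at the other. If (5.1) were the only solution, Theorem 3.1 would make the map from short rates to such yields onto, between spaces of functions with prescribed limits. For large $\sigma^2\tau^3$, one of the two orientations gives this map a negative Fredholm index, so it cannot be onto.

## 6 Conclusions

Under Assumptions 2.1 and 2.2, a jump-diffusion model for one yield can always be completed to a time-homogeneous model of the term structure. The completion is unique for short maturities. For long maturities, a single yield may leave the short rate undetermined.

We have not treated jumps of infinite variation, degenerate diffusion coefficients or unbounded drifts. We have no numerical value of $\tau_0$ or $\tau_1$ for models with jumps, and no rate of convergence in Corollary 4.4. Whether further yields identify the price of jump risk is also left open.

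## A Mathematical appendix

We normalize the maturity to one by replacing $X_t$, $y(x)$, $r(x)$ with $\tau^{-1/2}X_{\tau t}$, $\tau y(\sqrt\tau x)$, $\tau r(\sqrt\tau x)$. The drift becomes $\sqrt\tau\mu(\sqrt\tau x)$ and the diffusion coefficient becomes $\sigma(\sqrt\tau x)$. The measure $\nu$ is replaced by $\tau$ times its image under $z\mapsto z/\sqrt\tau$, and $\omega(s)$ by $\tau\omega(\sqrt\tau s)$. For $\tau\le\bar\tau$, the new bounds depend only on the old ones and on $\bar\tau$. Constants $C,c>0$ depend only on the bounds and on their subscripts.

Set $q=r-y$, $A=\frac12\nabla\cdot a\nabla$ and $S=A-q$. For complex $\zeta$ define $P_\zeta\phi=e^{\zeta y}L(e^{-\zeta y}\phi)-A\phi$, that is,

$$\begin{aligned}P_\zeta\phi={}&(\mu-\tfrac12\operatorname{div}a-\zeta a\nabla y)\cdot\nabla\phi+\big(\tfrac{\zeta^2}2\nabla y\cdot a\nabla y-\tfrac\zeta2\operatorname{tr}(a\nabla^2y)-\zeta\mu\cdot\nabla y\big)\phi\\&+\int\big[e^{-\zeta(y(x+z)-y(x))}\phi(x+z)-\phi(x)\big]\lambda(x,z)\nu(dz).\end{aligned}$$

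This is an entire family of operators $C_b^1\to C_b$, with $P_01=0$. For $0\le\operatorname{Re}\zeta\le1$ we have $|e^{-\zeta(y(x+z)-y(x))}-1|\le|\zeta|\omega(|z|)e^{\omega(|z|)}$. For $|z|\le1$ we bound $|\phi(x+z)-\phi(x)|$ by the integral of $|\nabla\phi|$ along the segment. Hence there is a probability $\varpi$ on $\mathbb R^d$ such that

$$|P_\zeta\phi(x)|\le C(1+|\zeta|^2)\int(|\phi|+|\nabla\phi|)(x+z)\,\varpi(dz),\qquad 0\le\operatorname{Re}\zeta\le1. \tag{A.1}$$

If the original maturity is $\tau\le1$, the scaling gives, for $t\in[0,1]$,

$$\|P_t\|_*+\|\dot P_t\|_*\le C\sqrt\tau,\qquad\|P_t1\|+\|\dot P_t1\|\le C\tau^2. \tag{A.2}$$

We use three known facts on the Markov semigroup $T_t=e^{tA}$.

- Its kernel lies between $ct^{-d/2}e^{-C|x-x'|^2/t}$ and $Ct^{-d/2}e^{-c|x-x'|^2/t}$ (Aronson, 1967).
- For $t\le1$, $\|\nabla T_t\phi\|\le Ct^{-1/2}\|\phi\|$, by the interior gradient estimate (Lieberman, 1996).
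- On $C_b$, $T_\zeta$ is holomorphic for $\operatorname{Re}\zeta>0$, and uniformly bounded on each smaller sector (Davies, 1989, Theorem 3.4.8).

Also, $e^{-t\|q\|}T_t\phi\le e^{tS}\phi\le e^{t\|q\|}T_t\phi$ for $\phi\ge0$.

**Lemma A.1** *Let $q\in C_b$ and $N\ge\max(1,\|q\|)$.*

*(i) $M=\sup_{s\le1}|y(X_s)-y(x)|$ satisfies $E_xe^{kM}\le C_k$ for every $k$.*

*(ii) For $0\le s<t\le1$, the mild solution of $\dot w=(S+P_t)w$, $w(s)=\phi\in C_b$, is*

$$U(t,s)\phi(x)=e^{ty(x)}E_x\Big[e^{-\int_0^{t-s}r(X_{s'})ds'}\,(e^{-sy}\phi)(X_{t-s})\Big]. \tag{A.3}$$

*(iii) If $N(t-s)\le R$, then*

$$\|U(t,s)\phi\|+\sqrt{t-s}\,\|\nabla U(t,s)\phi\|\le C_R\|\phi\|,$$
$$\|U(t,s)\phi-e^{(t-s)S}\phi\|\le C_R\sqrt{t-s}\,\sup_{s'\le1}\|P_{s'}\|_*\,\|\phi\|.$$

*(iv) The function $v(t)=U(t,0)1$ extends holomorphically to $\operatorname{Re}\zeta>0$, with values in $C_b^1$. It solves $\dot v=(S+P_\zeta)v$ there, in the sense of distributions in $x$. It depends analytically on $q$, and*

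$$\dot v(t)=-U(t,0)q+\int_0^tU(t,s)\dot P_sv(s)\,ds. \tag{A.4}$$

**Proof.** We have $Le^{\pm ky}\le C_ke^{\pm ky}$. The maximal inequality for nonnegative supermartingales gives $Q(M>\ell)\le2e^{C_k-k\ell}$ for all $k$ and $\ell$, which proves (i).

Solve Duhamel's equation

$$w(t)=T_{t-s}\phi+\int_s^tT_{t-s'}(P_{s'}-q)w(s')\,ds'$$

by Picard iteration, in the norm $\sup_t(\|w(t)\|+\sqrt{t-s}\,\|\nabla w(t)\|)$. After multiplying time by $N$ and dividing gradients by $\sqrt N$, the weakly singular Gronwall inequality gives the first bound in (iii). Duhamel's formula relative to $e^{tS}$ gives the second.

For smooth $y,q,\phi$ with bounded derivatives, Schauder estimates make $w$ a classical solution. Then (A.3) follows from Itô's formula, with uniform integrability supplied by (i). In general we mollify $y,q,\phi$ and use dominated convergence on both sides.

For (iv), perform the iteration along the segments $[0,\zeta]$. The iterates are holomorphic in $(\zeta,q)$ and converge locally uniformly. Differentiating $v(t)=1+\int_0^tT_s(P_{t-s}-q)v(t-s)ds$ shows that $\dot v$ is the mild solution with initial value $-q$ and source $\dot P_tv$. This is (A.4). •

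By (A.3), $e^{-ty}v(t)$ is the bond price. Thus $r\in\mathcal R_1(y)$ if and only if $v(1)\equiv1$. In that case the equation at $t=1$ reads

$$q=P_11-\dot v(1). \tag{A.5}$$

**Lemma A.2** *Let $N\ge\max(1,\|q\|)$, $\theta\in\mathbb R$ and $\zeta=N^{-1}+i\theta$. Let $w:[0,1]\to C_b^1$ be continuously differentiable and solve $\dot w=\zeta(Sw+g)$, where*

$$|g(s,x)|\le\kappa\int(|w|+|\nabla w|)(s,x+z)\,\varpi(dz).$$

*Then, for every ball $B$ of radius $N^{-1/2}$,*

$$\frac1{|B|}\int_B|w(1,x)|\,dx\le C(1+N|\theta|)^{d/2}\,e^{CN\kappa^2|\zeta|^2}\,\|w(0)\|.$$

**Proof.** Let $\rho=\sqrt N|\zeta|\ge N^{-1/2}$ and $\chi_b(x)=e^{-|x-b|/\rho}$. Write $|\phi|_b=\|\chi_b\phi\|_{L^2}$. Test the equation against $\chi_b^2\bar w$. Two of the terms produced by $S$ are real, so they are multiplied only by $\operatorname{Re}\zeta=1/N$. The third contains $\nabla\chi_b$, and $|\zeta|/\rho=N^{-1/2}$. Therefore

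$$\frac d{ds}|w|_b^2\le-\frac{|\nabla w|_b^2}{KN}+2|w|_b^2+\frac C{\sqrt N}|w|_b|\nabla w|_b+2|\zeta|\,|w|_b|g|_b .$$

Minkowski's inequality gives $|g|_b\le\kappa\int(|w|_{b+z}+|\nabla w|_{b+z})\varpi(dz)$. Set $E(s)=\sup_b|w(s)|_b^2$ and $\Lambda=C(1+N\kappa^2|\zeta|^2)$. By Young's inequality,

$$\frac d{ds}|w|_b^2+\frac{|\nabla w|_b^2}{2KN}\le\Lambda E(s)+\frac1{4KN}\int|\nabla w|^2_{b+z}\,\varpi(dz).$$

Let $H(s)=\sup_b(2KN)^{-1}\int_0^s|\nabla w|_b^2$, which is finite. After integration, both $E(s)$ and $H(s)$ are at most $E(0)+\Lambda\int_0^sE+H(s)/2$. Hence $E(s)\le2E(0)+2\Lambda\int_0^sE$, and

$$E(1)\le2e^{2\Lambda}E(0)\le Ce^{2\Lambda}\rho^d\|w(0)\|^2.$$

If $b$ is the centre of $B$, then $\chi_b\ge e^{-1}$ on $B$. We conclude by the Cauchy–Schwarz inequality, since $\rho\sqrt N\le1+N|\theta|$. •

**Proposition A.3** *If $v(1)\equiv1$, then $\|q\|\le C$.*

**Proof.** Suppose not. Then there is a sequence of models with common bounds, and of solutions with $N=\|q\|\to\infty$. Limits are taken along this sequence, and we omit its index. Set

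$$q^+=\sup q,\qquad q^-=\inf q,\qquad f=-\dot v/v,\qquad m(t)=\|v(t)\|.$$

*First step: forward rates.* For $t\le1$, let $\tilde E$ be the expectation under the probability with density $\exp(-\int_0^t[r(X_s)-y(x)]ds)/v(t,x)$. Differentiating the bond price gives

$$f(t,x)=\tilde E[q(X_t)]+\tilde E[y(X_t)-y(x)].$$

By Jensen's inequality $v\ge e^{-N-C}$, so the density is at most $e^{2N+C+M}$. Lemma A.1(i) gives

$$k\tilde EM\le\log\tilde Ee^{kM}\le2N+C_k\qquad\text{for every }k.$$

Thus $\tilde EM=o(N)$, and uniformly for $t\le1$ and $x\in\mathbb R^d$,

$$f=\frac{U(t,0)q}{v}+o(N),\qquad q^--o(N)\le f\le q^++o(N). \tag{A.6}$$

In particular $\log v$ is $2N$-Lipschitz in $t$ for large $N$. Also $f(1,\cdot)=q+O(1)$, by (A.5).

*Second step: $q$ is flat near its extremes.* Choose $x_\pm$ with $|q(x_\pm)-q^\pm|\le1$. We claim that, for every fixed $R$,

$$f(t,x)=q^\pm+o(N)\quad\text{uniformly for }1-\tfrac RN\le t\le1,\ \ |x-x_\pm|\le\tfrac R{\sqrt N}. \tag{A.7}$$

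Put $G(t)=U(t,0)|q^\pm-q|$. Then $0\le G\le2Nv$. By (A.6), $G/v=|q^\pm-f|+o(N)$, and so $G(1,x_\pm)=o(N)$.

Let $t_0=1-(R+1)/N$. On $[t_0,1]$ we have $c_R\le v\le C_R$. By Lemma A.1(iii),

$$G(t)=e^{(t-t_0)S}G(t_0)+O(\sqrt N),\qquad t_0<t\le1 .$$

At the point $(1,x_\pm)$ this gives $T_{1-t_0}G(t_0)(x_\pm)=o(N)$. By the Gaussian lower bound, the mean of $G(t_0)/N$ over the ball of centre $x_\pm$ and radius $R'/\sqrt N$ tends to zero, for every fixed $R'$.

Now $G(t_0)/N$ is bounded, and $1\le N(t-t_0)\le R+1$ on the set in (A.7). The Gaussian upper bound therefore gives $G=o(N)$ uniformly on that set. This proves the claim.

*Third step: $q^-\ge-o(N)$.* Otherwise $q^-\le-2\eta N$ along a subsequence, for some $\eta>0$. By (A.7) at $t=1$, for each fixed $R'$ we eventually have $q\le-\eta N$ within distance $R'/\sqrt N$ of $x_-$.

Let $s=R/N$, and let $B$ be the ball of centre $x_-$ and radius $\sqrt s$. Take a continuous $\psi$ with $0\le\psi\le1_B$, equal to one on the concentric ball of half the radius. Then $T_s\psi\ge c_0$ on $B$, with $c_0>0$ independent of $R$. Fix $R$ such that $c_0e^{\eta R}\ge3$.

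With $\hat q=q\wedge(-\eta N)$ we have $e^{s(A-\hat q)}\psi\ge3$ on $B$. Moreover, on $B$,

$$|e^{sS}\psi-e^{s(A-\hat q)}\psi|\le2Ne^R\int_0^sT_{s'}1_{\{q\ne\hat q\}}\,ds'\to0$$

uniformly, by the Gaussian upper bound. Lemma A.1(iii) now gives $U(t+s,t)\psi\ge2$ on $B$, for all $t\le1-s$ and large $N$. Since $U$ preserves positivity,

$$\inf_Bv(t+s)\ge2\inf_Bv(t).$$

Iterating from a time smaller than $s$, we get $1=\inf_Bv(1)\ge e^{-2R}2^{\lfloor N/R\rfloor}$, which is false for large $N$.

It follows that $q^+=N$ eventually. From (A.6) and (A.7) we obtain, for every fixed $R$,

$$\sup_{t\le1}\log m(t)\le o(N),\qquad\log m(1-R/N)\ge R-o(1). \tag{A.8}$$

*Fourth step: $\log m$ is almost convex.* We show that, for $1/N\le s\le1/4$,

$$\log m(1-s)\le\tfrac12\log m(1-2s)+C\log(2+Ns)+CNs^2. \tag{A.9}$$

Lemma A.1(iii), on a time interval of length $1/N$, gives $\|\nabla v(1-s)\|\le C\sqrt N\,m(1-s)$. Since $v>0$, there is a ball $B$ of radius $N^{-1/2}$ such that the holomorphic function

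$$F(\zeta)=\frac1{|B|}\int_Bv(\zeta,x)\,dx$$

satisfies $F(1-s)\ge c\,m(1-s)$.

For $t\in[1/2,1]$, apply Lemma A.2 to $v$ along the segment from $t-1/N$ to $t+i\theta$. By (A.1) we can take $\kappa=C(1+\theta^2)$. Using $m(t-1/N)\le e^2m(t)$, we get

$$\log|F(t+i\theta)|\le\log m(t)+C\log(2+N|\theta|)+CN(\theta^2+\theta^6).$$

For a holomorphic function on a strip whose log-modulus is bounded above by a polynomial, the three lines inequality of Hirschman (1952) states that

$$\log|F(1-s)|\le\frac12\int\big[\log|F(1-2s+is\theta)|+\log|F(1+is\theta)|\big]\frac{d\theta}{2\cosh(\pi\theta/2)}.$$

The weight is a probability density with all moments, and $m(1)=1$. This proves (A.9).

*Fifth step: conclusion.* Let $b(s)=(Ns)^{-1}\log m(1-s)$. By (A.9),

$$b(2s)\ge b(s)-C\frac{\log(2+Ns)}{Ns}-Cs .$$

Fix $R\ge1$ and $\eta\le1/4$. Start at $R/N$, and double until a value $s\in\,]\eta/2,\eta]$ is reached. Both series of errors are dominated by geometric series, so (A.8) gives

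$$b(s)\ge1-o(1)-C\frac{\log(2+R)}R-C\eta .$$

For $R$ large and $\eta$ small, this exceeds $1/2$ for large $N$. Then $\log m(1-s)\ge\eta N/4$, which contradicts the first part of (A.8). •

**Lemma A.4** *Consider a sequence of models with the same $\nu$, $\omega$ and bounds. Suppose that $\mu_n,\sigma_n,\lambda_n$ converge pointwise and that $y_n\to y$ in $C^2_{loc}$, the limit satisfying Assumptions 2.1 and 2.2. Then any sequence $r_n\in\mathcal R_1(y_n)$ has a subsequence converging locally uniformly to a short rate implied by $y$ in the limit model.*

**Proof.** By Proposition A.3 the $q_n$ are uniformly bounded. By (A.4) and Lemma A.1(iii), $\|\dot v_n(1)\|_1\le C$. The terms $P_11$ in (A.5) converge locally uniformly. Hence a subsequence of $q_n$ converges locally uniformly to some $q\in C_b$.

The coefficients converge locally uniformly in $x$, and the limit equation is well posed. So the state processes converge in law in the Skorokhod topology (Jacod and Shiryaev, 2003, Theorem IX.4.8). Lemma A.1(i) gives uniform integrability, and we can pass to the limit in (1.1). •

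**Proof of Theorem 3.1.** *Existence for every maturity.*

The bound (3.1) is Proposition A.3, and compactness follows from Lemma A.4. It remains to find a solution.

*First step: periodic data.* Suppose that the coefficients and $y$ are periodic in each coordinate of $x$. For $\ell\in[0,1]$, consider the model with drift $\ell\mu+\frac{1-\ell}2\operatorname{div}a$, diffusion coefficient $\sigma$, intensity $\ell\lambda$ and yield $\ell y$. These models have common bounds. On the space of continuous periodic functions define

$$\Phi_\ell(q)=\frac{(A-1)(v(1)-1)}{v(1)}=q+\frac{\dot v(1)-P_1v(1)-v(1)+1}{v(1)} .$$

Since $A-1$ is injective on periodic functions, $\Phi_\ell(q)=0$ if and only if $v(1)\equiv1$.

The map $(\ell,q)\mapsto\Phi_\ell(q)-q$ is continuous, and we check that it is compact. For $q$ in a bounded set, $v(1)$ is bounded away from zero and $\dot v(1)$ is bounded in $C_b^1$. By Duhamel's formula, for every small $\eta$, $v(1)$ is within $C\sqrt\eta$ in $C_b^1$ of the image of a bounded set under $T_\eta$. The operator $T_\eta=T_{\eta/2}T_{\eta/2}$ is compact from periodic continuous functions to $C_b^1$. So $v(1)$ ranges in a precompact subset of $C_b^1$, as required.

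By Proposition A.3, all zeros of all the $\Phi_\ell$ lie inside one ball. The Leray–Schauder degree on this ball is therefore independent of $\ell$ (Deimling, 1985).

At $\ell=0$ we have $P\equiv0$, and the equation is $e^S1=1$. Since $S$ is self-adjoint on the torus, this forces $S1=0$, that is, $q=0$. The derivative

$$\Phi_0'(0)=(1-A)\int_0^1T_s\,ds$$

is injective by the spectral theorem. The degree is thus $\pm1$, and $\Phi_1$ has a zero.

*Second step: general data.* Take smooth periodic functions $p_n$ on $\mathbb R$, with $|p_n'|\le1$, $|p_n''|\le1$, and $p_n(s)=s$ for $|s|\le n$. Compose $\mu,\sigma,\lambda(\cdot,z)$ and $y$ with $x\mapsto(p_n(x_1),\dots,p_n(x_d))$. The resulting models are periodic, have common bounds and the same $\omega$, and converge to the given one. The first step and Lemma A.4 complete the proof. •

The two identification theorems rest on one linear estimate.

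**Lemma A.5** *Let $\vartheta\in\,]0,1[$. There are $\varepsilon_\vartheta>0$ and $C_\vartheta$ with the following property. Let $w_0,w_1\in C_b$, and let $h$ be the mild solution of*

$$\dot h=Ah+Z_th+w_0+tw_1+g_t,\qquad h(0)=0,$$

*where $\|Z_t\|_*+\|\dot Z_t\|_*\le\varepsilon_\vartheta$ and $\|g_t\|+\|\dot g_t\|\le\delta$ on $]0,1]$. Suppose that either $w_1=0$ and $h(1)=0$, or $h(\vartheta)=h(1)=0$. Then $\|w_0\|+\|w_1\|\le C_\vartheta\delta$.*

**Proof.** Write $w=\|w_0\|+\|w_1\|$ and $\varphi_j(t,\ell)=\int_0^te^{-(t-s)\ell}s^jds$. With $\psi_t=Z_th+g_t$,

$$h(t)=\varphi_0(t,-A)w_0+\varphi_1(t,-A)w_1+\int_0^tT_{t-s}\psi_s\,ds. \tag{A.10}$$

As in Lemma A.1, $\|h(t)\|_1+\sqrt t\,\|\dot h(t)\|_1\le C(w+\delta)$. Hence $\|\psi_t\|+\sqrt t\,\|\dot\psi_t\|\le C(\varepsilon_\vartheta w+\delta)$. Integration by parts gives

$$A\int_0^tT_{t-s}\psi_s\,ds=T_t\psi_0-\psi_t+\int_0^tT_{t-s}\dot\psi_s\,ds .$$

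So $1-A$ applied to the last term of (A.10) has norm at most $C(\varepsilon_\vartheta w+\delta)$.

Consider the matrix $\mathcal M(\ell)$ with entries $(1+\ell)\varphi_j(t,\ell)$, for $t\in\{\vartheta,1\}$ and $j\in\{0,1\}$. For real $\ell>-1$ it is invertible. Indeed $\varphi_1/\varphi_0$ is the mean of the law on $[0,t]$ with density proportional to $e^{s\ell}$, and this mean is strictly increasing in $t$. For $|\arg\ell|\le\pi/4$ and $\ell\to\infty$, the matrix equals $(t^j)+O(1/|\ell|)$, and $(t^j)$ is invertible.

Hence, on a thin sector around $[-1/2,\infty[$, the inverse $\mathcal M^{-1}$ is bounded, holomorphic, and equal to a constant plus $O(1/|\ell|)$. The operator $-A$ is sectorial of angle zero on $C_b$, with constants depending only on the bounds. The Dunford calculus (Haase, 2006, Chapter 2) shows that $\mathcal M(-A)$ has an inverse of norm at most $C_\vartheta$. The same holds for the single function $(1+\ell)\varphi_0(1,\ell)$.

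Applying $1-A$ to (A.10) at the times where $h$ vanishes, we get $w\le C_\vartheta(\varepsilon_\vartheta w+\delta)$. The result follows when $\varepsilon_\vartheta$ is small. •

**Proof of Theorem 4.1.** *Uniqueness, one yield.*

*First step: every solution is small.* Let $\tau\le1$ and $v(1)\equiv1$. By Proposition A.3, $N=\max(6,\|q\|)\le C$. For $\frac12\le t\le\frac32$, write

$$e^{(t+i\theta)S}=e^{S/N}\,e^{(1/N+i\theta)S}\,e^{(t-2/N)S}.$$

Apply Lemma A.2 with $\kappa=0$ to the middle factor, and the Gaussian upper bound to the first. This gives

$$\|e^{(t+i\theta)S}\phi\|\le C(1+|\theta|)^{d/2}\|\phi\|. \tag{A.11}$$

By Lemma A.1, (A.2), (A.4) and (A.5),

$$\|e^S1-1\|\le C\sqrt\tau,\qquad\|q+Se^S1\|\le C\sqrt\tau .$$

Integrate $\pi^2e^{\zeta S}1/\sin^2(\pi\zeta)$ around the strip $\frac12\le\operatorname{Re}\zeta\le\frac32$. The only residue is at $\zeta=1$, and

$$Se^S1=\frac\pi2\int e^{(1/2+i\theta)S}(e^S1-1)\frac{d\theta}{\cosh^2(\pi\theta)} .$$

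With (A.11), we obtain $\|q\|\le C\sqrt\tau$. Then (A.4) gives $\|v-1\|+\|\dot v\|\le C\sqrt\tau$ on $]0,1]$.

*Second step.* Given two solutions, put $w_0=q_2-q_1$ and $h=v_1-v_2$. Then $h(0)=h(1)=0$, and

$$\dot h=Ah+(P_t-q_1)h+w_0+w_0(v_2-1).$$

For small $\tau$, Lemma A.5 gives $\|w_0\|\le C\sqrt\tau\|w_0\|$, and so $w_0=0$.

Finally, $h=v-1$ solves $\dot h=Ah+(P_t-q)h-q+P_t1$. Lemma A.5 and (A.2) give $\|q\|\le C\tau^2$. In the original units this is $\|r-y\|\le C\tau$. •

**Proof of Proposition 4.2.** *Reversible models.*

By a shift and a change of time, take $\tau=1$ and $0\le r_j\le1$. Let $H$ be the generator of the Feynman–Kac semigroup of $r_1$ on $L^2(\Pi)$. It is self-adjoint and nonpositive. Let $u(t)$ be the bond price for $r_2$, and set

$$w=(r_2-r_1)u(1),\qquad k_t=u(1-t)/u(1).$$

Forward rates lie in $[0,1]$, so $0\le\dot k_t\le e^t$. Duhamel's formula and the equality of the yields give $\int_0^1e^{tH}(wk_t)dt=0$. With $I_t=\int_t^1e^{sH}ds$, this becomes

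$$I_0w+\int_0^1I_t(w\dot k_t)\,dt=0 .$$

By the spectral theorem, $I_0$ is injective and $I_0^{-1}I_t$ has norm at most $1-t$. Thus

$$\|w\|_{L^2(\Pi)}\le\int_0^1(1-t)e^tdt\;\|w\|_{L^2(\Pi)}=(e-2)\|w\|_{L^2(\Pi)},$$

and $w=0$. •

**Proof of Theorem 4.3.** *Uniqueness, two yields.*

Normalize the longer maturity to one, with $\tau\le1$. In model $j$, take $y=r_j$ and $q=0$. Then $v-1$ solves the evolution equation with source $P_t1$, so (A.2) and (A.4) give

$$\|v(t)-1\|_1+\|\dot v(t)\|_1\le C\tau^2. \tag{A.12}$$

Hence each $r_j$ is within $C\tau^2$ of the common yield of maturity one, and $w_0=r_2-r_1$ has norm at most $C\tau^2$.

Now take $y=r_2$ in both models, and denote the operators and solutions by $P_t^j$ and $v_j$. After scaling, $y'\ge c\tau^{3/2}$. Put $w_1=(\mu_2-\mu_1)y'$. We have

$$(P_t^1-P_t^2)\phi=(\mu_2-\mu_1)(ty'\phi-\phi').$$

So $h=v_1-v_2$ solves

$$\dot h=Ah+(P^1_t+w_0)h+w_0+tw_1+g_t,\qquad g_t=(w_0+tw_1)(v_2-1)-w_1\frac{v_2'}{y'} ,$$

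and it vanishes at $t=0,\vartheta,1$. By (A.12) for $v_2$,

$$\|g_t\|+\|\dot g_t\|\le C\sqrt\tau\,(\|w_0\|+\|w_1\|).$$

For small $\tau$, Lemma A.5 gives $w_0=w_1=0$. •

**Proof of Corollary 4.4.** By Fubini's theorem and dominated convergence, $D(\hat\gamma_n,\gamma)\to_P0$. Also $D(\tilde\gamma_n,\gamma)\le2D(\hat\gamma_n,\gamma)+1/n$. The set $\Theta$ is compact for locally uniform convergence, so $D$ induces this topology on it. By Lemma A.4 and Theorem 4.1, the implied short rate is a continuous function on $\Theta$. The continuous mapping theorem concludes. •

For Theorem 5.1 we need the winding number of the function

$$\Sigma_\gamma(\xi)=(1+\xi^2)\,I(\xi),\qquad I(\xi)=\int_0^1e^{-\xi^2(1-s)-i\gamma\xi(1-s^2)}ds,\qquad\xi\in\mathbb R,$$

where from now on $\gamma\ge0$ is a real number. Note that $\Sigma_0>0$.

**Lemma A.6** *For all large $\gamma$ outside a discrete set, $\Sigma_\gamma$ has no real zero, tends to one at $\pm\infty$, and has nonzero winding number around the origin.*

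**Proof.** Since $I(-\xi)=\overline{I(\xi)}$ and $I(0)=1$, it is enough to follow $\arg I$ on $[0,\infty[$. Put $\alpha=\gamma\xi$ and $\beta=\xi^2$, so that

$$I=e^{-\beta-i\alpha}E,\qquad E=\int_0^1e^{\beta s+i\alpha s^2}ds .$$

Error terms refer to $\gamma\to\infty$ and are uniform in $\xi$.

*The range $0<\xi\le1$.* Here

$$\operatorname{Im}E=\int_0^1\frac{e^{\beta\sqrt t}}{2\sqrt t}\sin(\alpha t)\,dt>0,$$

because the weight is positive and strictly decreasing. So $I\ne0$, and $\arg I$ changes by $-\gamma+O(1)$.

*The range $\xi\ge\log\gamma$.* Write $I=\int_0^1\exp(-\int_0^tp)\,dt$, with $p(t)=\beta+2i\alpha(1-t)$. On $[0,\frac12]$ we have $|p|\ge|p(0)|/2$ and $|(1/p)'|\le4/|p(0)|$. An integration by parts on this interval gives

$$|p(0)I-1|\le4/\beta+(2+|p(0)|)e^{-\beta/2}=o(1).$$

So $I\ne0$, and $\arg I$ changes by $O(1)$. The same inequality shows that $\Sigma_\gamma(\xi)\to1$ as $\xi\to\infty$.

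*The range $1\le\xi\le\log\gamma$.* Let $F(u)=\int_0^\infty e^{ut-t^2}dt$ and $u_j=e^{i\pi/4}(\beta+2ij\alpha)/\sqrt\alpha$, for $j=0,1$. Replace the segment $[0,1]$ in $E$ by the two rays of direction $e^{i\pi/4}$ which start at $0$ and at $1$. We obtain

$$I=-\frac{e^{i\pi/4}}{\sqrt\alpha}F(u_1)\,(1+Z),\qquad Z=-e^{-\beta-i\alpha}\frac{F(u_0)}{F(u_1)} .$$

For complex $\xi$ within distance $1/10$ of this range, $u_0\to0$, $|u_1|\to\infty$ and $\operatorname{Re}u_1\le-|u_1|/2$. Hence $F(u_0)\to\sqrt\pi/2$ and $u_1F(u_1)\to-1$.

Consequently the factor in front of $1+Z$ is $(1+o(1))/(\beta+2i\alpha)$. It has no zero, and its argument changes by $O(1)$. Moreover,

$$Z=\sqrt{\pi\gamma\xi}\;\exp\big(\tfrac{3\pi i}4-\xi^2-i\gamma\xi+\varrho(\xi)\big),$$

where $\varrho=o(1)$. By Cauchy's estimate, $\varrho'=o(1)$ on the real range.

So $\log|Z|$ has a negative derivative. It is positive at $\xi=1$ and negative at $\xi=\log\gamma$. Let $\xi_*(\gamma)$ be its zero. The function $I$ has a real zero only if $Z(\xi_*)=-1$. Otherwise, write $1+Z=Z(1+1/Z)$ to the left of $\xi_*$. Then $\arg(1+Z)$ changes by $-\gamma(\xi_*-1)+O(1)$ over the range.

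The total change of $\arg I$ is thus $-\gamma\xi_*+O(1)$, which is nonzero for large $\gamma$. Finally, $Z(\xi_*(\gamma))$ is real analytic in $\gamma$, by the implicit function theorem. Its continuous argument is $-\gamma\xi_*+O(1)$, so it is not constant. It therefore equals $-1$ only on a discrete set. •

**Proof of Theorem 5.1.** *Non-uniqueness for a Brownian yield.*

By scaling we take $\tau=1$, $L=A=\partial_x^2$ and $y(x)=\gamma x$, where $\gamma^2$ is the original value of $\sigma^2\tau^3/2$. The solution (5.1) is $q=\gamma^2/3$, and it is the only constant solution. All translates of a solution $q$ are solutions, and a nonconstant continuous function has a continuum of distinct translates. It suffices, then, to find a second solution.

Take $\gamma$ as in Lemma A.6, and suppose that $q=\gamma^2/3$ is the only solution. For the yield $y=0$, the only solution is $q=0$, by Theorem 4.1 and Brownian scaling.

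*First step: a surjective map.* Let $(\gamma_-,\gamma_+)$ be either $(0,\gamma)$ or $(\gamma,0)$. Choose a smooth $y_0$ with $y_0'=\gamma_-$ on $]-\infty,-1]$ and $y_0'=\gamma_+$ on $[1,\infty[$. Let $C_0$ be the space of continuous functions vanishing at infinity. Let $C_0^2$ be the space of functions which lie in $C_0$ together with their first two derivatives.

For $k\in C_0$, put $q=(y_0')^2/3+k$, construct $v$ with $y=y_0$, and define

$$\Psi(k)=-\log v(1).$$

The yield of the short rate $y_0+q$ is then $y_0+\Psi(k)$.

By (A.3) and dominated convergence, $v(t,x)\to\exp(\gamma_\pm^2(t^3-t)/3)$ as $x\to\pm\infty$. The function $v''=\dot v-P_tv+qv$ is bounded, so $v'(t,x)\to0$. At $t=1$ the function $v''$ is also uniformly continuous, so it tends to zero. Thus $\Psi$ maps $C_0$ into $C_0^2$. It is smooth, by Lemma A.1(iv) and the formula for $v''$.

The map $\Psi$ is onto. Indeed, given $\phi\in C_0^2$, Theorem 3.1 provides $r\in\mathcal R_1(y_0+\phi)$. Let $x_n\to\pm\infty$. Translate $r$ and $y_0+\phi$ by $x_n$, and subtract $y_0(x_n)$ from both. The translated yields converge to $\gamma_\pm x$ in $C^2_{loc}$. By Lemma A.4 and the two uniqueness statements, $(r-y_0)(x_n)\to\gamma_\pm^2/3$. Hence $k=r-y_0-(y_0')^2/3$ belongs to $C_0$, and $\Psi(k)=\phi$.

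*Second step: the index.* Differentiating the equation for $v$ with respect to $q$ gives $\Psi'(k)w=\eta(1)$, where

$$\dot\eta=\eta''+b\eta'+w,\qquad\eta(0)=0,\qquad b=2(v'/v-ty_0').$$

The operator $1-\partial_x^2$ is an isomorphism from $C_0^2$ onto $C_0$, and

$$(1-\partial_x^2)\Psi'(k)=\mathrm{Id}+\mathcal K,\qquad\mathcal Kw=(\eta+b\eta'-\dot\eta)(1).$$

The function $v\eta$ solves the equation of $v$ with source $wv$ and zero initial value. The estimates of Lemma A.1, applied to it and to its time derivative, bound $\|\eta(t)\|_1$, $\|\dot\eta(1)\|_1$ and $\|\eta''(1)\|$ by a constant times $\|w\|$. So $\mathcal K$ maps the unit ball of $C_0$ to a bounded subset of $C_b^1$.

Let $\eta_\pm$ and $\mathcal K_\pm$ be the same objects with $b$ replaced by $-2t\gamma_\pm$. The operator $\mathcal K_\pm$ commutes with translations and has the same smoothing property. It is therefore the convolution with an integrable function. By the Fourier transform, $\mathrm{Id}+\mathcal K_\pm$ has symbol $\Sigma_{\gamma_\pm}$.

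The difference $\eta-\eta_\pm$ solves the heat equation with drift $-2t\gamma_\pm$ and source $(b+2t\gamma_\pm)\eta'$. The factor $b+2t\gamma_\pm$ is bounded and tends to zero as $x\to\pm\infty$. By dominated convergence, $(\eta-\eta_\pm)(1,x)\to0$ as $x\to\pm\infty$, uniformly for $\|w\|\le1$. The functions

$$\mathcal Kw-\mathcal K_\pm w=(1-\partial_x^2)(\eta-\eta_\pm)(1)$$

are uniformly Lipschitz. Testing against a mollifier shows that they too tend to zero at $\pm\infty$, uniformly for $\|w\|\le1$.

Let $\iota:C_0\to C_0(]-\infty,0])\oplus C_0([0,\infty[)$ be the restriction map. It is injective, with range of codimension one. Let $\mathcal W_\pm$ be the Wiener–Hopf operators obtained by restricting $\mathrm{Id}+\mathcal K_\pm$ to the two half-lines. By the previous paragraph and the Arzelà–Ascoli theorem, the operator

$$\iota(\mathrm{Id}+\mathcal K)-(\mathcal W_-\oplus\mathcal W_+)\iota$$

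is compact.

Krein (1962) proves that the identity plus a Wiener–Hopf operator with integrable kernel is Fredholm on $C_0([0,\infty[)$ when its symbol does not vanish. Its index is the winding number of the symbol, up to a fixed sign. Reflection reverses this sign on the other half-line. It follows that $\Psi'(k)$ is Fredholm for every $k$, with index

$$\pm\big(\operatorname{wind}\Sigma_{\gamma_+}-\operatorname{wind}\Sigma_{\gamma_-}\big),$$

where the sign is fixed. By Lemma A.6, one of the two choices of $(\gamma_-,\gamma_+)$ makes this index negative.

*Third step: conclusion.* For that choice, $\Psi$ is a smooth Fredholm map of negative index on a separable Banach space. The theorem of Smale (1965) states that its regular values form a residual set. No derivative of $\Psi$ is onto, so a regular value has no preimage. This contradicts the first step. •
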